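\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\def\E{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\cC{\mathcal{C}}
\def\cI{\mathcal{I}}
\def\hS{\hat{\mathcal{S}}_\varepsilon}

\begin{document}
\title{Solving Robust Kernel Regression at Every Polynomial Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adversarial influence function (AIF) describes how an infinitesimal attack moves the solution of a learning problem. We determine the effect of attacks of finite size on kernel regression in high dimension, for a class of kernels that includes neural tangent kernels. The inputs are Gaussian in $\R^m$, the labels are arbitrary with a bounded fourth moment, and the sample size is of order $m^a$ for any real $a\ge1$. We show that the adversarially trained predictor, its natural risk and its robust risk are all given by one deterministic convex problem. Earlier exact results treated linear and random feature models with sample size proportional to $m$. Three consequences follow. For generic targets, the high-dimensional AIF has a closed form, which shows how the accuracy cost of robust training can rise and then fall with capacity. The quadratic law predicted by the AIF holds only for radii up to the order of the ridge parameter, and a quartic law follows it. Near interpolation and for non-integer $a$, adversarial training coincides asymptotically with a randomized smoothing of the standard predictor.
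\end{abstract}

\section{Introduction}
Adversarial training replaces the loss at each data point by its largest value on a small ball \cite{madry}. For regression with a kernel $K$, it returns
\begin{equation}\label{eq:train}
\hat f_\eps=\argmin_{f}\ \frac1n\sum_{i=1}^n\sup_{|\delta|\le\eps}\big(y_i-f(x_i+\delta)\big)^2+\frac\lambda n\|f\|_K^2 .
\end{equation}
Deng, Dwork, Wang and Zhang \cite{deng} asked how such a robust optimizer differs from the standard one, and how much natural accuracy it gives up. They called this loss the \emph{model sensitivity}, and approximated it through the derivative of the optimizer at $\eps=0$, the AIF. Their applications were model capacity, randomized smoothing and the neural tangent kernel (NTK).

A derivative at zero leaves the main question open. It does not describe $\hat f_\eps$ at a given radius, and it does not say how small the radius must be when the dimension and the sample size are large. For kernels, the AIF of \cite{deng} is also a function of the whole sample, from which the roles of the target and of the model capacity cannot be read.

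We solve \eqref{eq:train} asymptotically when $n\asymp m^a$, for every $a\ge1$. The predictor is close to a deterministic polynomial of degree at most $\lfloor a\rfloor$, plus a Gaussian-like estimation error when $a$ is an integer. The polynomial does not in general minimize the robust risk among polynomials of its degree. The kernel can memorize the label of a training point, but it cannot flatten the predictor around that point. This adds an explicit penalty to the robust risk, and the penalty dominates the effect of the attack when $\lambda$ is small.

The main difficulty is that the loss at a sample depends on a nonlinear function over a whole ball. It has no closed form, and it is not a function of a bounded number of linear features. We keep the inner maximization exact throughout.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:eff} defines the sensitivity and the limiting problem, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:cases} applies it to capacity, to the range of the AIF and to randomized smoothing. Section~\ref{sec:ext} treats other attacks. All proofs are in the appendix.

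\subsection{Related work}
\noindent\textbf{Adversarial training in high dimension}\quad Exact risks are known for linear regression with $n\asymp m$ \cite{jsh}. The closest work is that of Hassani and Javanmard \cite{hj}. They solve random features regression with a linear target when the width, $n$ and $m$ are proportional. We work at infinite width, and allow all polynomial scalings and arbitrary targets, so that nonlinear functions are learned. Exact high-dimensional dynamics of adversarial stochastic gradient descent are studied in \cite{sabelli}.

\smallskip
\noindent\textbf{Influence functions and kernels}\quad First-order expansions of robust optimizers appear in \cite{deng,bartl}. Zhang and Li \cite{zl} expand robust kernel regression for small $\eps$ and $\lambda$ on a fixed sample, and the ratio $\eps^2/\lambda$ already appears there. Adversarial rates for the NTK over Sobolev classes are studied in \cite{hou}. Without an adversary, the scaling $n\asymp m^a$ was solved in \cite{gmmm} for non-integer $a$ and in \cite{xiao} for integer $a$. The splitting of a kernel into low and high degrees is taken from that literature.

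\smallskip
\noindent\textbf{Gaussian equivalence}\quad We use the Lindeberg method for empirical risk minimization \cite{hl,ms}, Gaussian integration by parts as in the fourth moment theorem \cite{np}, and the Gaussian min-max theorem \cite{toh}. Wen et al.\ \cite{wen} showed, for non-adversarial losses at quadratic scaling, that a non-Gaussian component must be kept beside the Gaussian one. Our limit has this form too. We find the non-Gaussian component by a greedy decomposition in the style of Frieze and Kannan \cite{fk}, which requires no model for the labels.

\section{Setup and Notation}\label{sec:setup}
The samples $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)\in\R^m\times\R$, and $m\to\infty$. The following assumptions hold throughout, with a fixed constant $C_0$.
\begin{itemize}
\item[(A1)] $x\sim N(0,I_m)$ and $\E y^4\le C_0$. The law of $y$ given $x$ is otherwise arbitrary and may depend on $m$.
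\item[(A2)] $n/m^a$ has a limit in $(0,\infty)$, for some real $a\ge1$. We put $\ell=\lfloor a\rfloor$.
\item[(A3)] $K(x,x')=k\big(\frac{x\cdot x'}{|x||x'|}\big)$ for a fixed function $k(t)=\sum_j\mu_jt^j$ on $[-1,1]$ with $\mu_j\ge0$. Moreover $\mu_0,\dots,\mu_\ell>0$, $\kappa:=\sum_{j>\ell}\mu_j>0$, and $k(1)-k(t)\le C_0\sqrt{1-t}$.
\item[(A4)] $\lambda\le C_0$, $m\lambda\to\infty$ and $0\le\eps^2\le C_0\lambda$.
\end{itemize}
Assumption (A4) allows any fixed $\lambda>0$ and $\eps\ge0$, and also allows both to vanish. Assumption (A3) holds for the Gaussian and Laplace kernels on normalized inputs, and for the ReLU NTK with at least two hidden layers (see \cite{bb} for its behavior at $t=1$). For $a<3$ it also holds for the two-layer NTK of \cite{deng} with an output bias added. Functions in the kernel space are set to zero at the origin.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the population, $\|\cdot\|_{L^p}$ to $L^p$, and $\|v\|_n^2=n^{-1}\sum_iv_i^2$ to the sample. Constants $c,C>0$ depend only on the fixed quantities in the assumptions. ``With high probability'' means with probability tending to one.

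Let $\cH_j$ be the space of homogeneous harmonic polynomials of degree $j$. It lies in the $j$th Wiener chaos and has dimension $N_j\sim m^j/j!$. Put $\cP=\cH_0\oplus\dots\oplus\cH_\ell$, and write $g=\sum_jg_j$ for $g\in\cP$. Let $f_j$ be the projection of $\E[y\,|\,x]$ on $\cH_j$. Finally, set
\[
g^\circ=\sum_{j\le\ell}f_j,\qquad \sigma_\ell^2=\E(y-g^\circ(x))^2,\qquad
\psi=\lim\frac{N_\ell}{n},\qquad \eta=\frac\lambda\kappa,\qquad \rho=\frac{\psi(\lambda+\kappa)}{\mu_\ell}.
\]
Thus $\psi=\rho=0$ unless $a$ is an integer.

\section{Model Sensitivity and the Effective Problem}\label{sec:eff}
Let $R_\eps(f)=\E\sup_{|\delta|\le\eps}(y-f(x+\delta))^2$, so that $R_0$ is the natural risk.

\begin{definition}[Model sensitivity, after \cite{deng}]
The sensitivity of the trained kernel model is $\hS=R_0(\hat f_\eps)-R_0(\hat f_0)$, where both predictors use the same $\lambda$.
\end{definition}

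The limiting problem has two unknowns: a polynomial $g\in\cP$, and the size $\tau\ge0$ of the estimation error. Let $U^+_{g,\tau}(x)$ and $U^-_{g,\tau}(x)$ be the maximum and the minimum of
\[
g(x+\delta)+\sqrt\ell\,\tau\delta_0\qquad\text{over }(\delta,\delta_0)\in\R^m\times\R,\quad |\delta|^2+\delta_0^2\le\eps^2 .
\]
Their midpoint and half-difference are $M_{g,\tau}=(U^+_{g,\tau}+U^-_{g,\tau})/2$ and $W_{g,\tau}=(U^+_{g,\tau}-U^-_{g,\tau})/2$. In particular, the robust loss of $g$ equals $(|y-M_{g,0}(x)|+W_{g,0}(x))^2$. Define the effective loss
\begin{equation}\label{eq:phi}
\varphi(r,w)=(|r|+w)^2+\frac1\eta\big(w-\eta|r|\big)_+^2 .
\end{equation}

\begin{definition}[Effective problem]
Let $Z\sim N(0,1)$ be independent of $(x,y)$. Put
\begin{align*}
G_0(g,\tau)&=\min_{\E V^2\le\psi\tau^2}\E\,\varphi\big(y-M_{g,\tau}(x)-\tau Z-V,\ W_{g,\tau}(x)\big),\\
G(g,\tau)&=G_0(g,\tau)+\rho\big(\|g_\ell\|^2+\tau^2\big),
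\end{align*}
where $V$ ranges over functions of $(x,y,Z)$. The effective problem is to minimize $G$ over $g\in\cP$ and $\tau\ge0$, with $\tau=0$ imposed when $\psi=0$.
\end{definition}

\section{The Exact Influence of Robust Optimization}\label{sec:main}
\begin{theorem}\label{thm:main}
Assume (A1)--(A4). The function $G$ is convex and has a unique minimizer $(g^*,\tau^*)$, which is bounded uniformly in $m$. There is a random $\hat u\in\cH_\ell$ such that
\[
\|\hat f_\eps-g^*-\hat u\|=o_p(1),\qquad \|\hat u\|=\tau^*+o_p(1),\qquad \langle\hat u,g^*\rangle=o_p(1).
\]
The natural and robust risks satisfy
\begin{align*}
R_0(\hat f_\eps)&=\E\big(y-g^*(x)\big)^2+\tau^{*2}+o_p(1),\\
R_\eps(\hat f_\eps)&=\E\big(|y-M_{g^*,\tau^*}(x)-\tau^*Z|+W_{g^*,\tau^*}(x)\big)^2+o_p(1).
\end{align*}
The minimum value in \eqref{eq:train} is $\frac{\lambda}{\lambda+\kappa}\big(\min G+o_p(1)\big)$.
\end{theorem}

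For non-integer $a$, the theorem says that $\|\hat f_\eps-g^*\|=o_p(1)$, where
\begin{equation}\label{eq:plateau}
g^*=\argmin_{g\in\cP}\ R_\eps(g)+\frac\kappa\lambda\,\E\Big(W_{g,0}(x)-\frac\lambda\kappa|y-M_{g,0}(x)|\Big)_+^2,
\qquad \hS=\|g^*-g^\circ\|^2+o_p(1).
\end{equation}
The penalty in \eqref{eq:plateau} is the price of memorization. It vanishes at $\eps=0$, where $g^*=g^\circ$ as in \cite{gmmm}. For integer $a$, the estimation error acts as one additional Gaussian feature $Z$. The adversary can move this feature $\sqrt\ell$ times as far as an input coordinate with the same budget. The variable $V$ is the in-sample fit produced by the estimation error.

\begin{remark}
The effective problem inherits the symmetries of the data. Suppose that the labels depend on a fixed number of coordinates. By uniqueness, $g^*$ is invariant under orthogonal maps of the remaining coordinates, so it lies in a space whose dimension does not grow with $m$.
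\end{remark}

The proof first shows that the part of $\hat f_\eps$ of degree above $\ell$ is nearly constant on the ball around a typical training point, and negligible around a test point. Optimizing these constants produces $\varphi$. For non-integer $a$, a uniform law of large numbers finishes the proof. For integer $a$, we split every polynomial into a part taken from a set of entropy $o(n)$ and a diffuse part. The diffuse part is nearly linear on attack balls, and nearly Gaussian and independent of the rest. It can then be replaced by a Gaussian linear model.

\section{Case Studies}\label{sec:cases}
\subsection{Model Capacity and Model Sensitivity}
Deng et al.\ \cite{deng} point to the empirical observation that sensitivity first grows and then shrinks with capacity. Their analysis covers the number of features in a linear model and a comparison of linear with quadratic models. For a kernel, the capacity in use is the degree $\ell$, and we can treat all degrees at once.

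For $u\in\cH_j$, view the symmetric coefficient tensor of $u$ as an $m^r\times m^{j-r}$ matrix. Let $\op(u)$ be the largest operator norm of these matrices over $1\le r\le j-1$, with $\op(u)=0$ for $j=1$. A uniformly random unit vector of $\cH_j$ has $\op(u)=O_p(m^{-1/2})$, so the condition below is generic.

\begin{theorem}\label{thm:capacity}
Let $a$ be a non-integer and let $\lambda>0$ be fixed. Suppose that $y=\sum_{j=1}^Df_j(x)+\sigma\xi$, with $\xi\sim N(0,1)$ independent of $x$. Suppose that $D$, $\sigma>0$ and $b_j=\|f_j\|^2$ are fixed, that $b_1>0$, and that $\op(f_j)\to0$ for each $j$. Put
\[
\cI=-\sqrt{\frac2\pi}\ \sigma_\ell\ \frac{\sum_{j\le\ell}jf_j}{\big(\sum_{j\le\ell}jb_j\big)^{1/2}} .
\]
Then, for each fixed $\eps\le1$, we have $\|\hat f_\eps-\hat f_0-\eps\cI\|\le C\eps^{3/2}+o_p(1)$ and
\[
\hS=\frac{2\eps^2}{\pi}\Big(\sigma^2+\sum_{j>\ell}b_j\Big)\frac{\sum_{j\le\ell}j^2b_j}{\sum_{j\le\ell}jb_j}+O(\eps^{5/2})+o_p(1).
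\]
\end{theorem}

Thus $\cI$ is the AIF obtained when $m\to\infty$ before $\eps\to0$. It depends on neither the kernel nor $\lambda$. The sensitivity is a product of two factors. The unexplained variance decreases with capacity, and the mean degree of the learned function increases with capacity.

\begin{example}
If $b_1=\dots=b_D=1$ and $\ell\le D$, the coefficient of $\eps^2$ is $\frac{2}{3\pi}(2\ell+1)(\sigma^2+D-\ell)$. For large $D$ it rises until $\ell$ is about $(D+\sigma^2)/2$, and then it falls.
\end{example}

\subsection{The Range of the Influence Function}
The AIF predicts a sensitivity proportional to $\eps^2$. The next result locates the end of this regime.

\begin{theorem}\label{thm:range}
Let $a$ be a non-integer. Suppose that $y=g^\circ(x)+\sigma\xi$, with $\operatorname{Var}g^\circ(x)\ge1/C_0$, $\sigma>0$ fixed and $\xi\sim N(0,1)$ independent of $x$. There are $c,C>0$, independent of $m$, $\eps$ and $\lambda$, such that whenever $\eps+\eps^2/\lambda\le c$, the limiting sensitivity in \eqref{eq:plateau} satisfies
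\[
c\Big(\eps+\frac{\eps^2}\lambda\Big)^2\le\|g^*-g^\circ\|^2\le C\Big(\eps+\frac{\eps^2}\lambda\Big)^2 .
\]
\end{theorem}

The quadratic law therefore holds precisely for $\eps\lesssim\lambda$. For $\lambda\ll\eps\ll\sqrt\lambda$ the sensitivity has order $\eps^4/\lambda^2$, and the first-order prediction is too small by a factor of order $(\eps/\lambda)^2$.

\subsection{Randomized Smoothing and Model Sensitivity}
At the scale $\eps\asymp\sqrt\lambda\to0$, the effective problem has a closed-form solution for all labels and all $a$. Let $x'\sim N(0,I_m)$, and let $s$ be an independent exponential variable with mean $t$. Define
\[
\mathcal T_tf(x)=\E_{s,x'}\,f\big(e^{-s}x+\sqrt{1-e^{-2s}}\,x'\big).
\]
This is a variance-preserving form of randomized smoothing \cite{cohen}, with a random noise level.

\begin{theorem}\label{thm:smooth}
Suppose that $\lambda\to0$ and $\kappa\eps^2/\lambda\to t\in[0,\infty)$. Put $\nu_j=tj$ for $j<\ell$ and $\nu_\ell=t\ell+\psi\kappa/\mu_\ell$. Let $\theta\in(0,1]$ be the unique solution of $1-\theta=\psi\theta/(\theta+\nu_\ell)$. Then $\|g^*_j-\theta f_j/(\theta+\nu_j)\|\to0$ for each $j\le\ell$, and
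\begin{equation}\label{eq:closed}
R_0(\hat f_\eps)=\frac{\sigma_\ell^2+\sum_{j\le\ell}\big(\frac{\nu_j}{\theta+\nu_j}\big)^2\|f_j\|^2}{1-\psi\theta^2/(\theta+\nu_\ell)^2}+o_p(1).
\end{equation}
If $a$ is not an integer, then
\[
\|\hat f_\eps-\mathcal T_t\hat f_0\|=o_p(1),\qquad \hS=\sum_{j\le\ell}\Big(\frac{tj}{1+tj}\Big)^2\|f_j\|^2+o_p(1).
\]
\end{theorem}

An attack of vanishing radius thus has the same effect as smoothing with noise of constant size in every coordinate. At integer $a$ the sensitivity can be negative. Indeed, suppose that $f_\ell=0$ and that $\sigma_\ell$ is bounded below. The numerator in \eqref{eq:closed} is $\sigma_\ell^2+O(t^2)$. The denominator equals $1-(1-\theta)^2/\psi$, which has a positive derivative in $t$. So a small positive $t$ improves natural accuracy.

\section{Further Extensions}\label{sec:ext}
For non-integer $a$, the proof does not use the shape of the attack set.

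\begin{corollary}\label{cor:sets}
Let $a$ be a non-integer, and let $B$ be any compact set with $0\in B\subset\{|\delta|\le\eps\}$. Theorem~\ref{thm:main} and \eqref{eq:plateau} remain true when $\delta$ ranges over $B$ in \eqref{eq:train} and in the definitions of $R_\eps$ and $U^\pm_{g,0}$.
\end{corollary}

This includes $l_p$ attacks of radius $\eps$ for $1\le p\le2$, and of radius $\eps m^{1/p-1/2}$ for $2\le p\le\infty$.

\section{Conclusions and Future Work}
One convex problem describes robust kernel regression at every polynomial sample size. It gives the high-dimensional AIF, its dependence on capacity, its range of validity and its relation to randomized smoothing. Our results concern Gaussian inputs and the squared loss, and they give no rate in $m$. Two further cases remain open. The first is $\lambda\lesssim1/m$, where our argument no longer prevents the kernel from flattening the predictor around training points. The second is the $l_\infty$ attack at integer $a$, where the estimation error may concentrate on a subset of the coordinates.

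\newpage
\appendix
\noindent\textbf{\Large Appendix}
\section{Omitted Proofs}
Sections~\ref{a:eff}--\ref{a:int} prove Theorem~\ref{thm:main}. We use three standard facts about Gaussian space \cite{np}. On polynomials of bounded degree, including tensor-valued ones, all $L^p$ norms with $1\le p<\infty$ are equivalent, with constants independent of $m$. For $u$ in the $j$th chaos and $F$ in the Gaussian Sobolev space, $j\,\E[uF]=\E[\nabla u\cdot\nabla F]$. Consequently, the part of $F$ of chaos order above $j$ has norm at most $\|\nabla F\|/\sqrt j$.

Write $\Omega f(x)=\sup_{|\delta|\le\eps}|f(x+\delta)-f(x)|$. For a polynomial $g$ of bounded degree, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Omega g(x)\le\sum_{s\ge1}\frac{\eps^s}{s!}|\nabla^sg(x)|,\qquad\text{so}\qquad \|\Omega g\|_{L^p}\le C_p\,\eps\|g\| .
\end{equation}

\subsection{The effective problem}\label{a:eff}
A one-dimensional minimization shows that
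\begin{equation}\label{eq:env}
\varphi(r,w)=\min_{s\in\R}\Big\{\frac{1+\eta}\eta\big(|r-s|+w\big)^2+(1+\eta)s^2\Big\}.
\end{equation}
For $r\ge0$ the minimizer is $s=\min\{r,(r+w)/(1+\eta)\}$. Hence $\varphi$ is convex in $r$, and $\varphi(y-M,W)$ does not decrease when the interval $[M-W,M+W]$ is enlarged. Shifting $s$ along with $r$ gives
\begin{equation}\label{eq:lip}
\big|\sqrt{\varphi(r,w)}-\sqrt{\varphi(r',w')}\big|\le C\big(|r-r'|+|w-w'|/\sqrt\eta\big).
\end{equation}
When $(g,\tau)$ changes to $(g',\tau')$, each of $M_{g,\tau}-g$ and $W_{g,\tau}$ changes by at most $\Omega(g-g')+\sqrt\ell\,\eps|\tau-\tau'|$. Also $\eps\le C\sqrt\eta$. Writing $V=\tau V'$ with $\E V'^2\le\psi$, we conclude that $\sqrt G$ is $C$-Lipschitz.

The first lemma says that an adversary cannot hide a nonzero polynomial.

\begin{lemma}\label{lem:coer}
For a polynomial $h$ of degree at most $\ell$, put $\underline h(x)=\inf_{|\delta|\le\eps}|h(x+\delta)|$. Then $\|\underline h\|\ge c\|h\|$.
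\end{lemma}
\begin{proof}
We use a rotation argument, as in \cite{ei}. Let $x'$ be an independent copy of $x$, let $p\ge2$, and let $H$ be a tensor-valued polynomial of degree at most $\ell$. Then $\alpha\mapsto H(x\cos\alpha+x'\sin\alpha)$ is an $L^p$-valued trigonometric polynomial of degree at most $\ell$ and of constant norm. Bernstein's inequality gives $\|x'\cdot\nabla H(x)\|_{L^p}\le\ell\|H\|_{L^p}$.

Integrate first in $x'$. For $H=h$ this gives $\|\nabla h\|_{L^p}\le Cp^{-1/2}\|h\|_{L^p}$. For $H=\nabla^sh$, Jensen's inequality gives $\|\nabla^{s+1}h\|_{L^p}\le\ell\|\nabla^sh\|_{L^p}$. By \eqref{eq:taylor}, $\|\Omega h\|_{L^p}\le\frac12\|h\|_{L^p}$ for a large fixed $p>2$. Since $|h|-\Omega h\le\underline h\le|h|$, we get $\|\underline h\|_{L^p}\ge\|h\|/2$ and $\|\underline h\|_{L^{2p}}\le C\|h\|$. H\"older interpolation between $L^2$ and $L^{2p}$ finishes the proof.
\end{proof}

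\begin{lemma}\label{lem:stab}
The function $G$ is convex and has a unique minimizer, with $\|g^*\|+\tau^*\le C$. If $G(g,\tau)\le\min G+\zeta$ with $\zeta\le1$, then $\|g-g^*\|+|\tau-\tau^*|\le C\zeta^{1/4}$.
\end{lemma}
\begin{proof}
We have $G(0,0)=\E y^2$. A bound on $G$ bounds $\tau$, because $\rho\ge c$ when $\psi>0$. It then bounds $\|g\|$, because the loss in $G_0$ is at least $(y-g(x)-\tau Z-V)^2$. So a minimizer $(g^*,\tau^*)$ exists, and all the points considered are bounded.

By \eqref{eq:env}, $G(g,\tau)$ is the minimum, over $S\in L^2$ and $\|V\|\le\sqrt\psi\,\tau$, of
\[
F=\E\Big[\frac{1+\eta}\eta\max_{\delta,\delta_0}\big(y-g(x+\delta)-\tau(Z+\sqrt\ell\delta_0)-V-S\big)^2+(1+\eta)S^2\Big]+\rho\big(\|g_\ell\|^2+\tau^2\big).
\]
This is jointly convex in $(g,\tau,V,S)$, so $G$ is convex. Complete $(g,\tau)$ and $(g^*,\tau^*)$ by optimal $V$ and $S$. Let $(h,\Delta\tau,\Delta V,\Delta S)$ be the difference of the two quadruples, and put
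\[
A=\inf_{\delta,\delta_0}\big|h(x+\delta)+\Delta\tau(Z+\sqrt\ell\delta_0)+\Delta V\big| .
\]
Apply the parallelogram identity inside the maximum, and use $\frac{1+\eta}{\eta}(A-|\Delta S|)_+^2+(1+\eta)(\Delta S)^2\ge A^2$. At the midpoint of the quadruples we obtain
\[
\min G\le F\le\min G+\zeta/2-\big(\E A^2+\rho(\Delta\tau)^2\big)/4 .
\]
Hence $\|A\|+|\Delta\tau|\le C\sqrt\zeta$.

If $\psi=0$, then $\Delta V=0$. Otherwise let $\bar\tau,\bar V$ be the midpoint values, and put $d=(\sqrt\psi\,\bar\tau-\|\bar V\|)/(1+\sqrt\psi)\in[0,\bar\tau]$. The pair $(\bar\tau-d,\bar V+dZ)$ is feasible. It leaves $\tau Z+V$ unchanged and shrinks the range of the attack, so it lowers $F$ by at least $\rho d^2$. Thus $d\le C\sqrt\zeta$, and
\[
\|\Delta V\|^2/4\le\psi(\Delta\tau)^2/4+\psi\bar\tau^2-\|\bar V\|^2\le C\sqrt\zeta .
\]
In both cases $\|\underline h\|\le\|A\|+C|\Delta\tau|+\|\Delta V\|\le C\zeta^{1/4}$. Lemma~\ref{lem:coer} gives the estimate, and $\zeta=0$ gives uniqueness.
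\end{proof}

\subsection{Removing the high degrees}\label{a:high}
Let $Q_j$ be the Gegenbauer polynomials of the unit sphere of $\R^m$, with $Q_j(1)=1$. Laplace's formula reads
\begin{equation}\label{eq:laplace}
Q_j(t)=\E\big(t+\mathrm i\sqrt{1-t^2}\,\beta\big)^j,
\end{equation}
where $\beta$ is a coordinate of a uniform unit vector of $\R^{m-1}$. Expand $k=\sum_j\mu_{j,m}Q_j$, where $\mu_{j,m}\ge0$ and $\sum_j\mu_{j,m}=k(1)$. By \eqref{eq:laplace}, $\sup_j|Q_j(t)-t^j|\to0$ for each $|t|<1$. The continuity theorem for generating functions gives $\mu_{j,m}\to\mu_j$.

For $P\in\cH_j$ put $P^\natural(x)=P(x)(\E|x|^{2j})^{1/2}/|x|^j$, and extend this map linearly. It is an $L^2$ isometry onto spherical harmonics in $x/|x|$, and $\|P^\natural\|_K^2=N_j\|P\|^2/\mu_{j,m}$. Every $f$ in the kernel space has an orthogonal decomposition $f=g^\natural+h$, where $g\in\cP$ and $h$ belongs to the space $\cH_>$ of the kernel $K_>=\sum_{j>\ell}\mu_{j,m}Q_j$.

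We use two published results.
\begin{itemize}
\item[(R1)] \cite[Corollary 2]{tik}. Let $X_1,\dots,X_n\in\R^N$ be i.i.d., centered and isotropic, with unit marginals bounded in $L^6$, and let $n\ge2N$. With probability at least $1-1/N$, their sample covariance is within $C(\max_i|X_i|^2/n+\sqrt{N/n})$ of the identity in operator norm.
\item[(R2)] \cite[Proposition 3]{gmmm}. Fix $j$ and $c>0$. For $n\le m^{j-c}$ independent uniform unit vectors $e_i\in\R^m$, the matrix $(Q_j(e_i\cdot e_{i'}))_{i,i'}$ is $I+o_p(1)$ in operator norm.
\end{itemize}

\begin{lemma}\label{lem:kernel}
With high probability, the following hold for all $g\in\cP$ and $h\in\cH_>$.
\begin{itemize}
\item[(a)] $\|g\|_n\le C\|g\|$ and $\|\Omega g\|_n\le C\eps\|g\|$. If $\deg g<a$, then $\|g\|_n\ge\|g\|/2$.
\item[(b)] $\|g^\natural-g\|_n\le o(1)\|g\|$ and $\|\Omega(g^\natural-g)\|_n\le o(\sqrt\lambda)\|g\|$.
\item[(c)] The Gram matrix of $K_>$ is $\kappa I+o(1)$ in operator norm, and $\|\Omega h\|_n^2\le o(\lambda)\|h\|_K^2/n$.
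\item[(d)] $\big\|\sup_{|\delta|\le\eps}|(g^\natural+h-g)(x+\delta)|\big\|\le o(1)\big(\|g\|+\|h\|_K/\sqrt n\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $J>\ell$ with $n^2m^{-J/4}\le1/m$ for large $m$. Call a sample regular if every $|x_i|/\sqrt m$ is within $m^{-1/4}$ of $1$ and all pairwise cosines are at most $m^{-1/4}$ in absolute value. A sample of polynomial size is regular except with probability $e^{-c\sqrt m}$.

\emph{Degrees up to $J$.} Apply (R1) to an orthonormal basis of $\cP$, evaluated at $x$ and multiplied by a random sign. On a regular sample, this vector has squared length $\sum_{j\le\ell}N_j|x|^{2j}/\E|x|^{2j}\le2\dim\cP$. We get $\|g\|_n\le C\|g\|$, after adding samples if $n<2\dim\cP$. The same argument for degrees below $a$ gives the lower bound in (a), which is trivial when $a=1$. Together with (R2), this shows that $\sum_iP(x_i)^2\le C(n+m^j)\|P\|^2$ for all $P\in\cH_j$ and $j\le J$. Derivatives of harmonic polynomials are harmonic. Applying the bound to each partial derivative in \eqref{eq:taylor} gives
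\begin{equation}\label{eq:osc}
\sum_i\Omega P(x_i)^2\le C\eps^2(n+m^{j-1})\|P\|^2 .
\end{equation}
This completes (a). On each training ball, the radial factor defining $P^\natural$ is $1+o(1)$ and varies by at most $C\eps/\sqrt m$. Hence
\[
\Omega(P^\natural-P)(x_i)\le o(1)\,\Omega P(x_i)+C\eps m^{-1/2}|P(x_i)| .
\]
This proves (b), and shows that \eqref{eq:osc} also holds with $P^\natural$ on the left. For $\ell<j\le J$ we have $\|P\|^2\le Cm^{-j}\|P^\natural\|_K^2$, so the right side is at most $o(\lambda)\|P^\natural\|_K^2$.

\emph{Degrees above $J$.} Let $K'=\sum_{j>J}\mu_{j,m}Q_j$. By \eqref{eq:laplace}, $|Q_j(t)|\le\E(t^2+\beta^2)^{J/2}\le Cm^{-J/4}$ for all $j>J$ and $|t|\le2m^{-1/4}$. So $|K'|\le Cm^{-J/4}$ between points of different training balls. With (R2), this proves the claim on the Gram matrix.

Now take any perturbations $\delta_i$, and consider the Gram matrix of the functions $K'(\cdot,x_i+\delta_i)-K'(\cdot,x_i)$. Its off-diagonal entries are $O(m^{-J/4})$. Since $Q_j\le1$, its diagonal entries are at most $2k(1)-2k(1-C\eps^2/m)\le C\eps/\sqrt m$. Its norm is therefore at most $C(\eps/\sqrt m+1/m)=o(\lambda)$. Thus $\sum_i\Omega h(x_i)^2\le o(\lambda)\|h\|_K^2$ for all $h$ in the space of $K'$. Adding the finitely many degrees $\ell<j\le J$ proves (c).

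\emph{Test points.} A function in the kernel space is bounded by $C\|f\|_K$, and $\|g^\natural\|_K\le Cm^{\ell/2}\|g\|$. Hence irregular points contribute negligibly to (d). On regular points, \eqref{eq:taylor} gives the bound for $g^\natural-g$. It also gives $\E\sup_\delta P^\natural(x+\delta)^2\le Cm^{-\ell-1}\|P^\natural\|_K^2$ for $\ell<j\le J$. For $h$ in the space of $K'$, draw a fresh sample of size $n^2$. When it is regular, the Gram matrix of $K'$ at any perturbation of it has norm at most $C$, so $\sum_i\sup_\delta h(x_i+\delta)^2\le C\|h\|_K^2$. Taking expectations gives $\E\sup_\delta h(x+\delta)^2\le C\|h\|_K^2/n^2$.
\end{proof}

Define the empirical effective objective
\[
\hat G(g)=\frac1n\sum_i\varphi\big(y_i-M_{g,0}(x_i),W_{g,0}(x_i)\big)+\rho\|g_\ell\|^2 .
\]
With high probability, $\sqrt{\hat G}$ is $C$-Lipschitz, by \eqref{eq:lip} and Lemma~\ref{lem:kernel}(a). Also $\hat G(0)=\|y\|_n^2\le C$. Since $\hat G(g)\ge\|y-g\|_n^2+\rho\|g_\ell\|^2$, the same lemma gives
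\begin{equation}\label{eq:grow}
\hat G(g)^{1/2}\ge c\|g\|-C .
\end{equation}

\begin{lemma}\label{lem:reduce}
Write $\hat f_\eps=\hat g^\natural+\hat h$, and let $T$ be the objective in \eqref{eq:train} multiplied by $(1+\eta)/\eta$. With high probability, $\|\hat g\|\le C$, both $\hat G(\hat g)$ and $T(\hat f_\eps)$ equal $\min\hat G+o(1)$, and $\|\sup_\delta|(\hat f_\eps-\hat g)(x+\delta)|\|=o(1)$.
\end{lemma}
\begin{proof}
Let $f=g^\natural+h$ and $s_i=(f-g)(x_i)$. The worst residual of $f$ at sample $i$ differs from $|y_i-M_{g,0}(x_i)-s_i|+W_{g,0}(x_i)$ by at most $\Omega(f-g)(x_i)$. The penalty in $T$ is $(\lambda+\kappa)\|f\|_K^2/n$, and
\[
(\lambda+\kappa)\|g^\natural\|_K^2/n=\rho\|g_\ell\|^2+o(1)\|g\|^2,\qquad
(\lambda+\kappa)\|h\|_K^2/n\ge(1+\eta-o(1))\|h\|_n^2 .
\]
By Lemma~\ref{lem:kernel}(b,c), the triangle inequality and \eqref{eq:env},
\begin{equation}\label{eq:T}
T(f)^{1/2}\ge\hat G(g)^{1/2}-o(1)\big(\|g\|+\|h\|_K/\sqrt n\big).
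\end{equation}
Conversely, given $g$, take the optimal $s_i$ in \eqref{eq:env}. Let $h\in\cH_>$ be the interpolant of minimum norm of the values $s_i-(g^\natural-g)(x_i)$. For this $h$ the bound on $\|h\|_K^2$ above is an asymptotic equality, so
\[
T(g^\natural+h)^{1/2}\le(1+o(1))\hat G(g)^{1/2}+o(1)\|g\| .
\]
By \eqref{eq:grow}, the minimizers of $\hat G$ are bounded. Hence $T(\hat f_\eps)\le\min\hat G+o(1)\le C$, and so $\|\hat h\|_K^2\le Cn$. Now \eqref{eq:grow} and \eqref{eq:T} give $\|\hat g\|\le C$ and $\hat G(\hat g)\le T(\hat f_\eps)+o(1)$. The last claim is Lemma~\ref{lem:kernel}(d).
\end{proof}

From now on, $R\ge1$ is a constant that bounds $\|g^*\|$, $\tau^*$ and, with high probability, $\|\hat g\|$.

\subsection{Proof of Theorem~\ref{thm:main} for non-integer $a$, and of Corollary~\ref{cor:sets}}\label{a:nonint}
If $L\ge0$ and $\E L^2\le C$, then $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives the one-sided bound \cite{maurer}
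\begin{equation}\label{eq:maurer}
\E e^{-s(L-\E L)}\le e^{Cs^2/2}\qquad(s\ge0).
\end{equation}
For $\|g\|\le R$, the summands of $\hat G(g)$ have bounded second moments, by (A1), \eqref{eq:taylor} and \eqref{eq:lip}. Hence $\bP(\hat G(g)\le G(g,0)-\zeta)\le e^{-cn\zeta^2}$. For fixed $\zeta$, the ball $\|g\|\le R$ has a $\zeta$-net of size $e^{o(n)}$. A union bound and the Lipschitz estimates give $G(\hat g,0)\le\hat G(\hat g)+o_p(1)$. Chebyshev's inequality gives $\hat G(g^*)=\min G+o_p(1)$.

By Lemma~\ref{lem:reduce}, both $G(\hat g,0)$ and $\min\hat G$ equal $\min G+o_p(1)$. Lemma~\ref{lem:stab} gives $\|\hat g-g^*\|=o_p(1)$. The theorem follows, with $\hat u=0$, from Lemma~\ref{lem:reduce} and \eqref{eq:taylor}.

When $\psi=0$, the arguments so far use only that the attack set is compact, contains $0$ and lies in the ball of radius $\eps$. They therefore prove Corollary~\ref{cor:sets}, with $\Omega$ and $\underline h$ still defined by the full ball. \qed

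\subsection{Diffuse polynomials}\label{a:diffuse}
In Sections~\ref{a:diffuse}--\ref{a:int} we have $a=\ell$ and $\psi>0$.

Identify an element of the $j$th chaos with its symmetric coefficient tensor. Its $L^2$ norm is $\sqrt{j!}$ times the norm of the tensor. Let $u$ and $v$ have orders $j$ and $i$, and let $u\otimes_rv$ be the contraction of their tensors in $r$ indices. By the product formula \cite{np},
\begin{equation}\label{eq:product}
\nabla u\cdot\nabla v=\sum_{r=1}^{\min(i,j)}C_{i,j,r}\,I_{i+j-2r}(u\otimes_rv),\qquad |u\otimes_rv|\le\op(u)\|v\|\quad\text{for }r<j .
\end{equation}
Here $I_s(A)$ is the element of the $s$th chaos defined by the symmetrization of $A$, so $\|I_s(A)\|\le\sqrt{s!}\,|A|$.

We also need to control the contractions with $r=\ell$ against the labels. For rational $b$, let $q_b(x)=\E[e^{\mathrm iby}\,|\,x]$. List as $v_1,v_2,\dots$ the real and imaginary parts of all chaos components of order at least $\ell$ of all the $q_b$, in an order that does not depend on $m$. For $u\in\cH_\ell$ define
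\[
\|u\|_*=\max\Big\{\op(u),\ \Big(\sum_{i\ge1}4^{-i}|u\otimes_\ell v_i|^2\Big)^{1/2}\Big\}\le\|u\| .
\]
Let $\Gamma$ be a standard Gaussian vector of $\cH_\ell$, independent of $(x,y)$. Then
\begin{equation}\label{eq:width}
\E\|\Gamma\|_*\le Cm^{(\ell-1)/2}.
\end{equation}
Indeed, the second term in $\|\Gamma\|_*$ has second moment at most $1$. For the first term, the tensor of $\Gamma$ is a constant multiple of an orthogonal projection of a tensor with i.i.d.\ Gaussian entries. Jensen's inequality and the usual bound for Gaussian matrices give $\E\op(\Gamma)\le C\sum_{r=1}^{\ell-1}(m^{r/2}+m^{(\ell-r)/2})$.

For $\omega>0$ and $g\in\cP$, define the set of diffuse polynomials
\[
\cD(g)=\big\{u\in\cH_\ell:\ \|u\|\le R,\ \|u\|_*\le\omega,\ |\langle u,g\rangle|\le\omega\big\}.
\]

\begin{lemma}\label{lem:decomp}
There are $\omega=\omega_m\to0$ with $\omega\sqrt m\to\infty$, and a deterministic set $\cN\subset\{g\in\cP:\|g\|\le R\}$ with $\log|\cN|=o(n)$, such that the following holds. Every $g\in\cP$ with $\|g\|\le R$ is within distance $\omega$ of some $\bar g+u$ with $\bar g\in\cN$ and $u\in\cD(\bar g)$.
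\end{lemma}
\begin{proof}
First fix $\omega$. Write $\|u\|_*=\max_{v\in B_*}\langle u,v\rangle$, where $B_*$ is a symmetric compact convex subset of the unit ball of $\cH_\ell$. Start with the subspace $E=\{0\}$, and let $u$ be the component of $g_\ell$ orthogonal to $E$. While $\|u\|_*>\omega$, add to $E$ a vector $v\in B_*$ with $\langle u,v\rangle>\omega$, and update $u$.

Each step lowers $\|u\|^2$ by at least $\omega^2$, and each new vector is at distance at least $\omega/R$ from the previous subspace. So there are at most $R^2/\omega^2$ steps, and Gram--Schmidt gives $g_\ell-u\in C(\omega)B_*$ at the end. Also $g-u$ is orthogonal to $u$, and both have norm at most $R$.

By Sudakov's inequality and \eqref{eq:width}, $C(\omega)B_*$ has metric entropy $O(m^{\ell-1})$ at every fixed scale. So does the ball of radius $R$ in $\bigoplus_{j<\ell}\cH_j$. Thus the set of all possible $g-u$ contains an $(\omega/R)$-net $\cN$ with $\log|\cN|\le C'(\omega)m^{\ell-1}$. If $\bar g\in\cN$ is closest to $g-u$, then $|\langle u,\bar g\rangle|\le\omega$. Finally, let $\omega$ tend to zero slowly enough.
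\end{proof}

\begin{lemma}\label{lem:clt}
Fix $d$. Let $\|g\|\le R$, $u_1,\dots,u_d\in\cD(g)$ and $\tau_i=\|u_i\|$. The random vectors
\begin{gather*}
\Big(y,\ (g+u_i)(x),\ M_{g+u_i,0}(x),\ W_{g+u_i,0}(x)/\sqrt\eta\Big)_{i\le d},\\
\Big(y,\ g(x)+\langle\Gamma,u_i\rangle,\ M_{g,\tau_i}(x)+\langle\Gamma,u_i\rangle,\ W_{g,\tau_i}(x)/\sqrt\eta\Big)_{i\le d}
\end{gather*}
are bounded in $L^4$. For each bounded continuous function, its expectations under the two laws differ by $o(1)$, uniformly in $g,u_1,\dots,u_d$.
\end{lemma}
\begin{proof}
The moment bounds follow from \eqref{eq:taylor}. For uniformity it suffices to treat an arbitrary sequence of choices.

\emph{Step 1: derivative estimates.} For $u\in\cD(g)$, each of the following tends to zero in $L^2$:
\begin{equation}\label{eq:small}
|\nabla u|^2-\ell\|u\|^2,\qquad \nabla^{s+1}g[\nabla u]\ \ (s\ge0),\qquad \nabla u\cdot\nabla q,\qquad \sup_{|e|=1}|\nabla^su[e,\dots,e]|\ \ (s\ge2).
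\end{equation}
Brackets denote contraction with the listed vectors, and $q$ is the projection of a fixed $q_b$ on chaos orders up to a fixed $j_0$.

The first and third claims follow from \eqref{eq:product} and the definition of $\|u\|_*$. For the second, the entry indexed by an $s$-tuple $I$ is $\nabla u\cdot\nabla\partial_Ig$. Its norm is at most $C\omega\|\partial_Ig\|$, apart from the additional constant $\ell\langle u,g\rangle$ when $s=0$. Now sum the squares over $I$. For the fourth claim, view $\nabla^su$ as an $m\times m^{s-1}$ matrix. The fourth power of its operator norm is at most $\sum_{I,I'}(\nabla\partial_Iu\cdot\nabla\partial_{I'}u)^2$, where $I,I'$ run over $(s-1)$-tuples. By \eqref{eq:product}, this sum has expectation at most $C\sum_{r=1}^{\ell-s+1}|u\otimes_ru|^2\le C\omega^2$.

\emph{Step 2: the attack.} We claim that
\begin{equation}\label{eq:attack}
\big\|U^\pm_{g+u,0}-u-U^\pm_{g,\|u\|}\big\|\le o(1)\,\eps .
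\end{equation}
Put $v=\nabla u(x)$ and $A=\sup_{|\delta|\le\eps}|v\cdot\nabla g(x+\delta)|$. By \eqref{eq:small} and Taylor's formula, $\|A\|=o(1)$. For the same reason, replacing $u(x+\delta)$ by $u(x)+v\cdot\delta$ on the ball costs $o(1)\eps$ in $L^2$. Compare
\[
\max_{|\delta|\le\eps}\{g(x+\delta)+v\cdot\delta\}\qquad\text{and}\qquad\max_{|\delta|^2+\delta_0^2\le\eps^2}\{g(x+\delta)+|v|\delta_0\}.
\]
They agree if $v=0$. Otherwise let $\delta^\perp$ be the part of $\delta$ orthogonal to $v$. The maps $\delta\mapsto(\delta^\perp,v\cdot\delta/|v|)$ and $(\delta,\delta_0)\mapsto\delta^\perp+\delta_0v/|v|$ send each feasible set into the other. They preserve the linear term and change the value of $g$ by at most $2\eps A/|v|$. The two maxima also trivially differ by at most $2\eps|v|$. So they differ by at most $2\eps\sqrt A$. Finally, $|v|-\sqrt\ell\|u\|\to0$ in $L^2$. Minima are treated in the same way, which proves \eqref{eq:attack}.

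\emph{Step 3: independence.} Let $u$ now be a fixed linear combination of the $u_i$; it also satisfies \eqref{eq:small}. Let $\Theta$ be a fixed linear combination of $g$, the $M_{g,\tau_i}$ and the $W_{g,\tau_i}/\sqrt\eta$. The functions $U^\pm_{g,\tau}-g$ are locally Lipschitz. Their derivatives in a direction $v$ are bounded by $\sup_\delta|v\cdot(\nabla g(x+\delta)-\nabla g(x))|$. Since $\eps\le C\sqrt\eta$, almost everywhere
\[
|v\cdot\nabla\Theta(x)|\le C\sum_{s\ge0}|\nabla^{s+1}g(x)[v]|\qquad\text{for all }v .
\]
Hence $\|\nabla\Theta\|\le C$ and $\|\nabla u\cdot\nabla\Theta\|=o(1)$. Put $\chi(t)=\E[q\,e^{\mathrm i\Theta+\mathrm itu}]$. Integration by parts, \eqref{eq:small} and $\|q\|\le1$ give, uniformly for $t\in[0,1]$,
\[
\chi'(t)=\frac{\mathrm i}\ell\,\E\big[\nabla u\cdot\nabla\big(q\,e^{\mathrm i\Theta+\mathrm itu}\big)\big]=-t\|u\|^2\chi(t)+o(1).
\]
So $\chi(1)=e^{-\|u\|^2/2}\chi(0)+o(1)$. Replacing $q$ by $q_b$ changes $\chi(t)$ by at most $C/\sqrt{j_0}$, because the gradient of $e^{\mathrm i\Theta+\mathrm itu}$ is bounded in $L^2$. Letting $m\to\infty$ and then $j_0\to\infty$, we obtain
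\[
\E e^{\mathrm iby+\mathrm i\Theta+\mathrm iu}=e^{-\|u\|^2/2}\,\E e^{\mathrm iby+\mathrm i\Theta}+o(1)
\]
for every rational $b$. Both sequences of laws in the statement are tight. By the last identity and \eqref{eq:attack}, their limits along any common subsequence have the same characteristic function.
\end{proof}

\subsection{Comparison with a Gaussian model}
For i.i.d.\ copies $L_1,\dots,L_n$ of a random function $L$, write $\bar L=n^{-1}\sum_iL_i$.

\begin{lemma}\label{lem:swap}
Let $\cU$ be a finite set with $\log|\cU|=O(n)$. Let $L,L'$ be nonnegative random functions on $\cU$ with $\E L(u)^2,\E L'(u)^2\le C$ for all $u$.
\begin{itemize}
\item[(a)] $\bP(\min\bar L\le\E\min\bar L-\zeta)\le e^{-cn\zeta^2}$ for all $\zeta>0$.
\item[(b)] Suppose that for all fixed $\beta>0$ and $d$, we have $\E e^{-\beta\sum_{i\le d}L(u_i)}-\E e^{-\beta\sum_{i\le d}L'(u_i)}\to0$ uniformly over $u_1,\dots,u_d\in\cU$. Then $\E\min\bar L-\E\min\bar L'\to0$.
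\end{itemize}
\end{lemma}
\begin{proof}
The quantity $F=-\beta^{-1}\log\sum_ue^{-\beta\sum_iL_i(u)}$ is within $\beta^{-1}\log|\cU|$ of $n\min\bar L$. Let $F^{(i)}$ be the same quantity without sample $i$, and let $[\,\cdot\,]_i$ denote the average over $u$ under the corresponding Gibbs measure. Then $F=F^{(i)}+\Delta_i$, where $\Delta_i=-\beta^{-1}\log[e^{-\beta L_i}]_i$. Jensen's inequality gives $0\le\Delta_i\le[L_i]_i$. So $\Delta_i$ has second moment at most $C$, conditionally on the other samples.

(a) Let $\E_i$ denote conditioning on the first $i$ samples. The martingale differences of $F$ are $\E_i\Delta_i-\E_{i-1}\Delta_i$. Applying \eqref{eq:maurer} conditionally to each $\E_i\Delta_i$ gives $\E e^{-s(F-\E F)}\le e^{Cns^2/2}$. Let $\beta\to\infty$ and use Markov's inequality.

(b) Replace the $L_i$ by copies of $L'$ one at a time, and condition on the other samples. The $d$th moment of $[e^{-\beta L_i}]_i\in[0,1]$ is an average of the expectations in the hypothesis, so it changes by $o(1)$. By the Weierstrass theorem, the expectation of $\min(\Delta_i,b)$ changes by $o(1)$ for each fixed $b$. The truncation costs at most $C/b$. Thus each replacement changes $\E F$ by $o(1)$, uniformly in $i$. Sum over $i$ and divide by $n$. Then let $m\to\infty$, followed by $\beta\to\infty$.
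\end{proof}

For $\|g\|\le R$ we apply this lemma on subsets of $\cD(g)$, with
\begin{equation}\label{eq:LL}
L(u)=\varphi\big(y-M_{g+u,0}(x),W_{g+u,0}(x)\big),\quad
L'(u)=\varphi\big(y-M_{g,\|u\|}(x)-\langle\Gamma,u\rangle,W_{g,\|u\|}(x)\big).
\end{equation}
The function $\varphi(r,\sqrt\eta\,w)=(|r|+\sqrt\eta\,w)^2+(w-\sqrt\eta|r|)_+^2$ is jointly continuous in $(r,w,\eta)$, including at $\eta=0$. So Lemma~\ref{lem:clt} verifies the hypotheses, uniformly in $g$.

It remains to solve the Gaussian model. Let $\bm\Gamma$ be an $n\times N_\ell$ standard Gaussian matrix, and let $\bm Z\in\R^n$ be a standard Gaussian vector independent of $\Gamma$. We use the following case of the Gaussian min-max theorem \cite[Theorem 3]{toh}.
\begin{itemize}
\item[(R3)] For compact sets $S,S'$ and a continuous function $H$, let
\[
\Phi=\min_{u\in S}\max_{z\in S'}\{z\cdot\bm\Gamma u-H(z)\},\qquad
\Phi'=\min_{u\in S}\max_{z\in S'}\{\|u\|\,z\cdot\bm Z+|z|\langle\Gamma,u\rangle-H(z)\}.
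\]
Then $\bP(\Phi<b)\le2\bP(\Phi'\le b)$. If $S$, $S'$ and $H$ are convex, then also $\bP(\Phi>b)\le2\bP(\Phi'\ge b)$.
\end{itemize}

\begin{lemma}\label{lem:gauss}
Let $\Lambda_i(z)=\varphi(y_i-M_{g,\tau}(x_i)-z,W_{g,\tau}(x_i))$, and let $\Lambda(z)=n^{-1}\sum_i\Lambda_i(z_i)$ for $z\in\R^n$. For any deterministic sequence with $\|g\|,\tau\le R$,
\[
\min_{\|u\|=\tau}\Lambda(\bm\Gamma u)\ge G_0(g,\tau)-o_p(1),\qquad \min_{\|u\|\le\tau}\Lambda(\bm\Gamma u)\le G_0(g,\tau)+o_p(1).
\]
\end{lemma}
\begin{proof}
Put $A_n(b)=\min_{\|v\|_n\le b}\Lambda(\tau\bm Z+v)$. Let $A(b)$ be its population version, so that $A(\sqrt\psi\tau)=G_0(g,\tau)$. For $b>0$, Lagrange duality gives
\[
A_n(b)=\sup_{0\le\nu\le A_n(0)/b^2}\Big\{\frac1n\sum_i\min_{v\in\R}\big(\Lambda_i(\tau Z_i+v)+\nu v^2\big)-\nu b^2\Big\},
\]
and likewise for $A(b)$. The summands are nondecreasing in $\nu$ and bounded in $L^2$. Chebyshev's inequality on a finite grid of values of $\nu$ gives $A_n(b)-A(b)=o_p(1)$. By \eqref{eq:lip}, $\sqrt{A_n}$ and $\sqrt A$ are $C$-Lipschitz, so this holds uniformly for bounded $b\ge0$.

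Condition on the data. Let $\cC$ be a nonempty sublevel set of $\Lambda$; it is compact and convex. In (R3), take $S'$ to be the unit ball and $H$ the support function of $\cC$. Then $\Phi=\min_{u\in S}\dist(\bm\Gamma u,\cC)$. Note that $\|\Gamma\|=(\sqrt\psi+o_p(1))\sqrt n$. Fix $\zeta>0$.

For the lower bound, let $S$ be the sphere of radius $\tau$ and $\cC=\{\Lambda\le G_0-\zeta\}$. There is nothing to prove if $\cC$ is empty. With high probability, $\dist(\tau\bm Z,\cC)\ge(\sqrt\psi\tau+c_\zeta)\sqrt n$ for some $c_\zeta>0$. Then $\Phi'\ge\dist(\tau\bm Z,\cC)-\tau\|\Gamma\|\ge c_\zeta\sqrt n/2$. By (R3), $\Phi>0$ with high probability.

For the upper bound, let $S$ be the ball of radius $\tau$ and $\cC=\{\Lambda\le G_0+\zeta\}$. With high probability, $\dist(\tau\bm Z,\cC)\le\tau\sqrt{\psi n}$. The choice $u=-\tau\Gamma/\|\Gamma\|$ gives $\Phi'\le(\dist(\tau\bm Z,\cC)-\tau\|\Gamma\|)_+=o_p(\sqrt n)$. By (R3), $\Phi=o_p(\sqrt n)$, and \eqref{eq:lip} finishes the proof.
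\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for integer $a$}\label{a:int}
By Lemma~\ref{lem:decomp}, with high probability $\|\hat g-\bar g-\hat u\|\le2\omega$ for some $\bar g\in\cN$ and $\hat u\in\cD(\bar g)$. Here we have shrunk $\hat u$ so that its norm is a multiple of $\omega$. Fix $\zeta\in(0,1)$.

\emph{Lower bound.} Let $g\in\cN$, and let $\tau\le R$ be a multiple of $\omega$. If $\{u\in\cD(g):\|u\|=\tau\}$ is nonempty, take a $\zeta$-net $\cU$ inside it with $|\cU|\le(3R/\zeta)^{N_\ell}$. Define $L,L'$ by \eqref{eq:LL}. Lemma~\ref{lem:gauss} and nonnegativity give $\E\min_\cU\bar L'\ge G_0(g,\tau)-o(1)$. By Lemma~\ref{lem:swap}, for large $m$,
\[
\bP\big(\min\nolimits_\cU\bar L\le G_0(g,\tau)-2\zeta\big)\le e^{-cn\zeta^2},
\]
uniformly in $(g,\tau)$. There are $e^{o(n)}$ pairs $(g,\tau)$, so with high probability none of these events occurs. Moreover, $\|g_\ell+u\|^2=\|g_\ell\|^2+\|u\|^2+o(1)$ on $\cD(g)$, and $\sqrt{\hat G}$ is Lipschitz. Therefore, with high probability,
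\begin{equation}\label{eq:lower}
\hat G(\hat g)\ge G(\bar g,\|\hat u\|)-C\zeta .
\end{equation}

\emph{Upper bound.} Take $(g,\tau)=(g^*,\tau^*)$. Let $\tilde u$ be the minimizer of least norm of $\Lambda(\bm\Gamma u)$ on $\|u\|\le\tau^*$. Its law is invariant under all orthogonal maps of $\cH_\ell$. By \eqref{eq:width}, both $\E\|\tilde u\|_*$ and $\E|\langle\tilde u,g^*\rangle|$ are $O(m^{-1/2})$. So $\tilde u\in\cD(g^*)$ with high probability. The intervals $[U^-_{g,\tau},U^+_{g,\tau}]$ grow with $\tau$, hence
\[
\bar L'(\tilde u)\le\Lambda(\bm\Gamma\tilde u)\le G_0(g^*,\tau^*)+o_p(1).
\]
Let $\cU$ be a $\zeta$-net inside $\cD(g^*)\cap\{\|u\|\le\tau^*\}$, of size at most $(3R/\zeta)^{N_\ell}$. With high probability $\bm\Gamma$ has operator norm at most $C\sqrt n$, and then $\sqrt{\bar L'}$ is $C$-Lipschitz. Thus $\min_\cU\bar L'\le G_0(g^*,\tau^*)+C\zeta$ with high probability. This minimum is bounded in $L^2$, so its expectation obeys the same bound up to $o(1)$. Lemma~\ref{lem:swap}(b) transfers the bound to $\E\min_\cU\bar L$. By Lemma~\ref{lem:swap}(a), the negative part of $\min_\cU\bar L-\E\min_\cU\bar L$ tends to zero in $L^1$, and hence so does the positive part. Adding the ridge term gives, with high probability,
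\begin{equation}\label{eq:upper}
\min\hat G\le\min G+C\zeta .
\end{equation}

\emph{Conclusion.} Since $\zeta$ is arbitrary, \eqref{eq:lower}, \eqref{eq:upper} and Lemma~\ref{lem:reduce} show that $\min\hat G$ and $G(\bar g,\|\hat u\|)$ both equal $\min G+o_p(1)$. Lemma~\ref{lem:stab} gives $\|\bar g-g^*\|=o_p(1)$ and $\|\hat u\|=\tau^*+o_p(1)$. This proves the claims on the predictor and on the minimum value.

By Lemma~\ref{lem:reduce} and \eqref{eq:taylor}, both risks of $\hat f_\eps$ agree with those of $\bar g+\hat u$ up to $o_p(1)$. Lemma~\ref{lem:clt} is uniform, so it applies with $d=1$ to this data-dependent pair and a fresh test point. Its $L^4$ bounds allow test functions of quadratic growth. We obtain the two risk formulas at $(\bar g,\|\hat u\|)$. Their square roots are Lipschitz in $(g,\tau)$, so they also hold at $(g^*,\tau^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:capacity}}
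Here $\psi=0$, and we drop $\tau$ from the notation. We begin with an estimate valid for all labels. Put $e=\eps+\eps^2/\lambda$. From \eqref{eq:phi},
\begin{equation}\label{eq:der}
\partial_r\varphi=2r+2\sgn(r)\min(w,\eta|r|),\qquad \partial_w\varphi=2w+2\max(|r|,w/\eta).
\end{equation}
Write $G(g)=\sigma_\ell^2+\|g-g^\circ\|^2+P(g)$, where
\[
P(g)=\E\big[(g-M_g)(2y-g-M_g)\big]+\E\big[\varphi(y-M_g,W_g)-(y-M_g)^2\big].
\]
The maps $g\mapsto M_g-g$ and $g\mapsto W_g$ vanish at $0$ and are $C\eps$-Lipschitz into $L^2$. By \eqref{eq:der}, $P$ is $Ce$-Lipschitz on bounded sets. Therefore
\begin{equation}\label{eq:apriori}
\|g^*-g^\circ\|^2+G(g^\circ)-\min G=P(g^\circ)-P(g^*)\le Ce\|g^*-g^\circ\| .
\end{equation}
In particular $\|g^*-g^\circ\|\le C\eps$ for fixed $\lambda$.

Now let $g=g^\circ+\eps h$, with $h\in\cP$ and $\|h\|\le C$. Put $r=y-g^\circ(x)$ and $\gamma^2=\sum_{j\le\ell}jb_j>0$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $h$. By \eqref{eq:product}, $\nabla f_i\cdot\nabla f_j\to jb_j\mathbf 1_{i=j}$ in $L^2$. The last estimate in \eqref{eq:small} uses only $\op(u)\to0$, so it holds for every $f_j$. Hence, in $L^2$,
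\[
M_g=g+O(\eps^3)+o(1),\qquad W_g=\eps\gamma+\eps^2\,\nabla g^\circ\cdot\nabla h/\gamma+O(\eps^3)+o(1).
\]
Given $x$, the label has a bounded density. So the second term of \eqref{eq:phi} contributes at most $C\E W_g^3=O(\eps^3)$, and $z\mapsto\E[|r-z|\mid x]$ has a bounded second derivative. Expanding, and using $\E[rh]=0$, we find
\begin{equation}\label{eq:expand}
G(g)-G(g^\circ)=\eps^2\Big(\|h\|^2+\frac2\gamma\E\big[|r|\,\nabla g^\circ\cdot\nabla h\big]-2\gamma\,\E[\sgn(r)h]\Big)+O(\eps^3)+o(1).
\end{equation}

Let $q$ be a polynomial of degree at most $\ell$ and bounded norm, and put $u=\sum_{j>\ell}f_j$. By \eqref{eq:product}, $\nabla f_j\cdot\nabla q\to0$ in $L^2$ for $j>\ell$. Integration by parts shows that $\chi(t)=\E e^{\mathrm iq+\mathrm itu}$ satisfies $\chi'(t)=-t\|u\|^2\chi(t)+o(1)$. Thus $r=u+\sigma\xi$ is asymptotically $N(0,\sigma_\ell^2)$ and independent of $q$. By uniform integrability,
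\[
\E[|r|q]=\sqrt{2/\pi}\,\sigma_\ell\,\E q+o(1),\qquad \E[\sgn(r)q]=o(1).
\]
In the expansion \eqref{eq:product} of $\nabla f_j\cdot\nabla h_i$, only the full contraction of $f_j$ survives, and it has degree $i-j\le\ell$. So $\nabla g^\circ\cdot\nabla h$ is within $o(1)$ of such a polynomial $q$, and its mean is $\sum_jj\langle f_j,h\rangle$. The bracket in \eqref{eq:expand} is therefore $\|h-\cI\|^2-\|\cI\|^2+o(1)$.

Comparing $h^*=(g^*-g^\circ)/\eps$ with $h=\cI$ gives $\|h^*-\cI\|^2\le C\eps+o(1)$. Theorem~\ref{thm:main}, applied at radii $\eps$ and $0$, gives both claims. \qed

\subsection{Proof of Theorem~\ref{thm:range}}
The upper bound follows from \eqref{eq:apriori}. By the same inequality, the lower bound follows once we show that $G(g^\circ)-\min G\ge ce^2$.

Write $M=M_{g^\circ}$ and $W=W_{g^\circ}$. By Taylor's formula, $M-g^\circ$ and $W-\eps|\nabla g^\circ|$ are $O(\eps^2)$ in each $L^p$. Also $\E|\nabla g^\circ|\ge c$, by the variance assumption and equivalence of norms. So $\E W\ge c\eps$ for small $\eps$. Put $\bar\varphi(b,w)=\E\varphi(\sigma\xi+b,w)$. Then
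\[
G((1-s)g^\circ)=\E\,\bar\varphi\big(g^\circ-M+sM,\ (1-s)W\big),\qquad 0\le s\le1/2 .
\]
By \eqref{eq:der}, $\partial_w\bar\varphi\ge c+w/\eta$. The function $\partial_r\varphi-2r$ is odd in $r$ and bounded by $2w$. The laws of $\sigma\xi$ and $\sigma\xi+b$ are within $C|b|$ in total variation. Hence $|\partial_b\bar\varphi|\le C(1+w)|b|$. Consequently,
\[
\frac{d}{ds}G((1-s)g^\circ)\le C(s+\eps^2)-c\big(\E W+\E W^2/\eta\big)\le C(s+e^2)-c'e .
\]
For small $e$, the right side is at most $-c'e/2$ on an interval $0\le s\le c''e$. Integrating over this interval proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}
The identity $\varphi(r,w)=(1+\eta)(r^2+w^2/\eta)-(\eta|r|-w)_+^2/\eta$ gives $|\varphi(r,w)-r^2-w^2/\eta|\le\eta r^2+w^2$. Uniformly for bounded $(g,\tau)$, we have in $L^2$
\[
M_{g,\tau}=g+O(\eps^2),\qquad W_{g,\tau}=\eps\sqrt{|\nabla g|^2+\ell\tau^2}+O(\eps^2).
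\]
Also $\eta\to0$, $\eps^2/\eta\to t$ and $\E|\nabla g|^2=\sum_jj\|g_j\|^2$. Put $\mathcal E=\|y-g(x)-\tau Z\|$. Minimizing over $V$ shows that $G=G^\flat+o(1)$ uniformly on bounded sets, where
\[
G^\flat(g,\tau)=\big(\mathcal E-\sqrt\psi\,\tau\big)_+^2+\sum_{j\le\ell}\nu_j\|g_j\|^2+\nu_\ell\tau^2 .
\]
This function is convex. Consider the point
\[
g_j=\frac{\theta f_j}{\theta+\nu_j},\qquad \tau=\frac{\sqrt\psi\,\theta\,\mathcal E}{\theta+\nu_\ell}.
\]
It is well defined and bounded, because $\mathcal E^2=\E(y-g)^2+\tau^2$ and $\psi\theta^2/(\theta+\nu_\ell)^2\le1-\theta<1$. If $\mathcal E=0$ there, then $G^\flat=0$ and the point is a minimizer. Otherwise $\mathcal E-\sqrt\psi\tau=\theta\mathcal E>0$. The derivatives of $G^\flat/2$ are then $\theta(g_j-f_j)+\nu_jg_j$ in $g_j$, and $\theta(\tau-\sqrt\psi\,\mathcal E)+\nu_\ell\tau$ in $\tau$. They all vanish.

So this point minimizes $G^\flat$, and it minimizes $G$ up to $o(1)$. By Lemma~\ref{lem:stab} it is within $o(1)$ of $(g^*,\tau^*)$. Theorem~\ref{thm:main} gives $R_0(\hat f_\eps)=\mathcal E^2+o_p(1)$, which is \eqref{eq:closed}.

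If $a$ is not an integer, then $\theta=1$ and $\nu_j=tj$. By Mehler's formula, $\mathcal T_t$ is a contraction of $L^2$ that multiplies the $j$th chaos by $\E e^{-js}=1/(1+tj)$. Since $\|\hat f_0-g^\circ\|=o_p(1)$, the last two claims follow. \qed

\end{document}
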